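\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newenvironment{pf}{\noindent{\bf Proof. }}{\hfill$\square$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\tG}{\widetilde G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Levenshtein's bound for lines in every real normed space:\\ a moment approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the moment relaxation of Lasserre and Magron for covering a dataset by an ellipsoid, and compare it with the same relaxation on the sphere. We prove that (a) every finite set in $\R^n$ can be weighted so that each centred ellipsoid feasible at order $r$ covers the set after dilation by $1/\eta$, where $\eta>0$ is any prescribed number below the largest zero of the Gegenbauer polynomial of degree $r+2$, and (b) Levenshtein's bound for packings of lines in $\R^n$ holds, with no loss, for all real matrices of rank at most $n$ with unit diagonal and off-diagonal entries in $[-s,s]$. Neither symmetry nor positive semidefiniteness is needed. For $s=1/2$, the largest such matrices of rank $8$ and $24$ have $120$ and $98280$ rows. It also follows that every symmetric convex body is within a factor $2$ of a polytope with $O(2^{0.402n})$ vertices. The weights come from a fixed point argument, and no efficient algorithm for them is given.
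\end{abstract}

\section{Introduction}

Covering a dataset $S\subset\R^n$ by an ellipsoid $\{x:x'Qx\le1\}$ requires one constraint per point. John's theorem \cite{John}, in the form given by Kiefer and Wolfowitz \cite{KW}, replaces these constraints by a single average. It provides a probability measure $\mu$ on $S$ such that, for every $Q\succeq0$, the inequality $\int x'Qx\,d\mu\le1$ implies $x'Qx\le n$ on $S$. Lasserre and Magron \cite{LM} proposed to use higher moments, through a localizing matrix. For centred ellipsoids, the homogeneous block of their constraint of order $r$ reads
\begin{equation}\label{eq:relax}
\int(1-x'Qx)\,g(x)^2\,d\mu\ \ge\ 0\qquad\text{for all forms $g$ of degree $r$.}
\end{equation}
They asked which measure gives the best relaxation, and how large $r$ has to be.

For the uniform measure on the sphere, the accuracy of such constraints is governed by extreme zeros of Gegenbauer polynomials; see de Klerk and Laurent \cite{dKL}. Slot and Laurent \cite{SL} obtained convergence rates on other sets, under regularity assumptions and with constants that depend on the set. A dataset has neither symmetry nor regularity.

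There is also a combinatorial side to the question. Suppose that each point $x_i$ of a dataset is indispensable at accuracy $s\in(0,1)$, in the sense that some linear form $\ell_i$ satisfies
\begin{equation}\label{eq:sep}
\ell_i(x_i)=1,\qquad |\ell_i(x_j)|\le s\quad(j\ne i).
\end{equation}
How many points can there be? If the $x_i$ are Euclidean unit vectors and $\ell_i=\ip{x_i}{\cdot}$, this is the problem of packing lines. The linear programming method of Delsarte, Goethals and Seidel \cite{DGS} and of Kabatiansky and Levenshtein \cite{KL} then gives Levenshtein's universal bound $L(n,s)$ \cite{Lev}. That method rests on the positive definiteness of Gegenbauer kernels, and hence on the Euclidean structure.

In general, \eqref{eq:sep} describes unit vectors and norming functionals in an arbitrary normed space. Equivalently, it describes a perturbed identity matrix $(\ell_i(x_j))$ of rank at most $n$. The first case of Levenshtein's bound (the Welch bound) is known to hold for such matrices. Alon \cite{Alon} used Hadamard powers to show that, for small $s$, the logarithm of their size obeys a bound of the same order as in the Euclidean case. Bukh and Cox \cite{BC} treated matrices of small corank. The related problem of approximating a symmetric convex body by a polytope with few vertices was studied by Barvinok \cite{Bar} and by Nasz\'odi, Nazarov and Ryabogin \cite{NNR}. For approximation within a factor $2$, Barvinok's theorem gives about $2^{0.82n}$ vertices, the best exponent known to us.

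\subsection*{Contributions and Paper Outline}

We show that the Euclidean constants remain valid without any Euclidean structure. Throughout, $n\ge2$ and all spaces are real.

\begin{enumerate}
\item[(1)] In Section~\ref{sec:relax} we build test polynomials for \eqref{eq:relax} by successive projections onto spaces of forms. On the sphere, the spaces of a given parity are nested; on a general dataset they are not. The main step is a trace inequality, Proposition~\ref{prop:trace}, which says that the nested case is the worst one.

\item[(2)] In Section~\ref{sec:measure} we choose the measure. Theorem~\ref{thm:john} is a John theorem of every order $r$. Given a finite set and $0<\eta<\xi_{n,r}$, where $\xi_{n,r}$ is the largest zero of the Gegenbauer polynomial of degree $r+2$, there are weights for which \eqref{eq:relax} and $Q\succeq0$ imply $x'Qx\le\eta^{-2}$ on the set. Theorem~\ref{thm:lev}, our main result, states that \emph{every system \eqref{eq:sep} in $\R^n$ has at most $L(n,s)$ points}, for all $0\le s<1$.

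\item[(3)] In Section~\ref{sec:appl} we give applications. Theorem~\ref{thm:lev} is sharp whenever Levenshtein's bound is attained. In particular, the lines of the $E_8$ and Leech configurations are optimal among all norms. Theorem~\ref{thm:core} shows that every symmetric convex body is within a factor $1/s$ of a polytope with $O(nL\log 2L)$ vertices, where $L=L(n,s)$. At $s=1/2$ this lowers the exponent from $0.82$ to $0.402$.
\end{enumerate}

Some ingredients have clear antecedents. The reading of Levenshtein's polynomials through a Jacobi matrix appears in Barg and Nogin \cite{BN}. Reweighting points to balance their leverage is the idea behind \cite{KW} and Forster's theorem \cite{For}. To our knowledge, the chain of projections and its trace inequality are new.

\section{Moment Relaxations}\label{sec:relax}

\subsection{Problem Formulation}

Let $N_k=\binom{n+k-1}{k}$ be the dimension of the space of forms of degree $k$, with $N_k=0$ for $k<0$. Put $h_k=N_k-N_{k-2}$. All congruences are modulo $2$. The Gegenbauer polynomials $G_k$ of the sphere in $\R^n$ are defined by $G_0=1$ and
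\begin{equation}\label{eq:rec}
tG_k=p_kG_{k+1}+q_kG_{k-1},\qquad q_0=0,\quad q_k=\frac{k}{2k+n-2}\ \ (k\ge1),\quad p_k=1-q_k .
\end{equation}
Thus $G_k(1)=1$, and a direct computation gives
\begin{equation}\label{eq:cond}
h_kp_k=h_{k+1}q_{k+1}=N_k-N_{k-1}.
\end{equation}
Let $\tG_k$ be the same polynomials with $n+2$ in place of $n$, and let $z_k$ be the largest zero of $\tG_k$. Then $0=z_1<z_2<\cdots$ and $z_k\to1$.

We use the following classical facts; see \cite{Szego} for (G1).
\begin{enumerate}
\item[(G1)] The zeros of consecutive polynomials interlace, $G_{k+1}'$ is a positive multiple of $\tG_k$, and
\[
G_k-G_{k+2}=\frac{2k+n}{n-1}\,(1-t^2)\,\tG_k,\qquad \sum_{j\le k,\ j\equiv k}h_jG_j=N_k\tG_k .
\]
\item[(G2)] Tur\'an's inequality \cite{Turan}: $\tG_k^2\ge\tG_{k-1}\tG_{k+1}$ on $[-1,1]$.
\item[(G3)] Sz\'asz's theorem \cite{Szasz}: the size $|G_{k+1}(z_k)|$ of the last extremum is nonincreasing in $k$. (It equals $1$ for all $k$ when $n=2$.) Since $z_3^2=3/(n+4)$, we get
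\[
|G_{k+1}(z_k)|\le|G_4(z_3)|=\frac{6}{(n-1)(n+4)}\qquad(k\ge3).
\]
\end{enumerate}

Suppose that $z_m\le s<z_{m+1}$. Then $\tG_m(s)\ge0>\tG_{m+1}(s)$. By (G1) and \eqref{eq:rec}, this gives $G_{m+1}(s)<sG_{m+2}(s)\le s^2G_{m+1}(s)$, so $G_{m+1}(s)<0$. Levenshtein's bound for lines is
\begin{equation}\label{eq:L}
L(n,s)=N_{m-1}\left(1-\frac{\tG_{m-1}(s)}{G_{m+1}(s)}\right),\qquad z_m\le s<z_{m+1}.
\end{equation}
It is right continuous in $s$ and satisfies $L(n,s)\ge N_{m-1}$. For $m=1$ and $m=2$ it equals
\[
\frac{n(1-s^2)}{1-ns^2}\qquad\text{and}\qquad\frac{n(n+2)(1-s^2)}{3-(n+2)s^2}.
\]
At $s=z_m$ we have $G_m=G_{m+2}=sG_{m+1}$. Then \eqref{eq:rec} and (G1) give $m\tG_{m-1}=-(n-1)G_{m+1}$, and therefore
\begin{equation}\label{eq:Lz}
L(n,z_m)=N_m .
\end{equation}

\subsection{Test Polynomials}\label{ssec:test}

Fix $m\ge1$ and a number $s$ of one of the following two types:
\[
\text{(A)}\quad s\text{ is the largest zero of }G_{m+1};\qquad\qquad\text{(B)}\quad z_m<s<z_{m+1}.
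\]
In case (A), Rolle's theorem gives $s>z_m$. So in both cases $s>0$ and $\tG_k(s)>0$ for $k\le m$. Put
\[
c=G_{m+1}(s)\le0,\qquad w=1-s^2,\qquad e=|c|\,w/s .
\]
For $0\le k\le m$ define
\[
a_k=\begin{cases}G_k(s)-c,&k\equiv m-1,\\ G_k(s)-c/s,&k\equiv m,\end{cases}
\]
and let $a_k=0$ for $k>m$. The first formula is then also valid for $k=m+1$. Finally, put
\[
\alpha_k=a_k-a_{k+2},\qquad \beta_k=sa_k-a_{k+1},\qquad \kappa_k=\alpha_k(s\alpha_k-2\beta_k),\qquad W_k=\sum_{j\le k,\ j\equiv k}\alpha_j .
\]
From (G1) and \eqref{eq:rec} we obtain
\begin{equation}\label{eq:alpha}
\alpha_k=\frac{2k+n}{n-1}\,w\,\tG_k(s)>0\quad(0\le k<m),\qquad \alpha_m=\frac{q_m\alpha_{m-1}}{s}>0,
\end{equation}
and, for $0\le k\le m$,
\begin{equation}\label{eq:beta}
\beta_k=\begin{cases}q_k\alpha_{k-1}-e,&k\equiv m-1,\\ q_k\alpha_{k-1},&k\equiv m,\end{cases}
\qquad\qquad \beta_k-\beta_{k+2}=s\alpha_k-\alpha_{k+1}.
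\end{equation}
Here $q_0\alpha_{-1}=0$. Note that $\beta_m=s\alpha_m$, so $\kappa_m<0$. By (G2) and \eqref{eq:alpha}, the ratios $\rho_k=\alpha_{k+1}/\alpha_k$ are nonincreasing for $0\le k\le m-2$.

Let $S\subset\R^n$ be finite and let $\mu=(\mu_x)_{x\in S}$ be a probability vector. Let $P_k$ be the orthogonal projection of $\R^S$ onto
\[
V_k(\mu)=\big\{(\sqrt{\mu_x}\,g(x))_{x\in S}:\ g\text{ a form of degree }k\big\}.
\]
Define matrices $F_k$ by
\begin{equation}\label{eq:F}
F_{-2}=F_{-1}=0,\qquad F_k=P_k(F_{k-2}+\alpha_kI)\quad(0\le k\le m).
\end{equation}
For $x\in S$, with coordinate vector $\mathbf 1_x$, set
\[
f_x=F_m\mathbf 1_x,\qquad g_x=F_{m-1}\mathbf 1_x,\qquad u_x=\sum_{k=1}^m\alpha_k(F_{k-1})_{xx}.
\]
The vectors $f_x$ and $g_x$ represent forms of degrees $m$ and $m-1$. Up to the factor $u_x$, their product reproduces linear forms at $x$.

\begin{lemma}\label{lem:pair}
Let $\ell$ be a linear form, and let $D_\ell$ be the diagonal matrix with entries $\ell(y)$, $y\in S$. Then $\ip{f_x}{D_\ell g_x}=\ell(x)\,u_x$.
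\end{lemma}

\begin{pf}
The matrix $D_\ell$ is symmetric and maps $V_{k-1}(\mu)$ into $V_k(\mu)$. Hence
\begin{align*}
\ip{F_k\mathbf 1_x}{D_\ell F_{k-1}\mathbf 1_x}
&=\ip{F_{k-2}\mathbf 1_x+\alpha_k\mathbf 1_x}{D_\ell F_{k-1}\mathbf 1_x}\\
&=\ip{F_{k-1}\mathbf 1_x}{D_\ell F_{k-2}\mathbf 1_x}+\alpha_k\,\ell(x)\,(F_{k-1})_{xx}.
\end{align*}
Sum over $k=1,\dots,m$.
\end{pf}

\subsection{A Trace Inequality}

We need $u_x$ to be large compared with $|f_x|^2+|g_x|^2$. In this subsection we prove this on average over $x$. The first lemma concerns only the coefficients.

\begin{lemma}\label{lem:mono}
Let $K\in\{m-1,m\}$, and let $\pi\in\{0,1\}$ satisfy $\pi\equiv K$. The numbers $R_k=\beta_k/W_{k-2}$, for $k=\pi+2,\pi+4,\dots,K$, are nonnegative and nonincreasing.
\end{lemma}

\begin{pf}
We may assume $K\ge2$. We first show that $R_K\ge0$. This is clear if $K=m$. If $K=m-1$, then $m\ge3$ and $\beta_{m-1}=\alpha_{m-1}(s^2-q_m)/s$. The number $z_m$ is the largest eigenvalue of the $m\times m$ Jacobi matrix with zero diagonal and squared off-diagonal entries
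\[
\omega_j=\frac14-\frac{n(n-2)}{4(2j+n-2)(2j+n)},\qquad 1\le j\le m-1.
\]
Its last $3\times3$ principal block gives
\[
s^2>z_m^2\ge\omega_{m-2}+\omega_{m-1}=\frac12-\frac{n(n-2)}{2(2m+n-6)(2m+n-2)}\ge\frac12-\frac{n-2}{2(2m+n-2)}=q_m .
\]
So $R_K\ge0$, and it remains to prove monotonicity when $K\ge\pi+4$.

For $\pi+2\le k\le K-2$, \eqref{eq:beta} gives
\[
W_kR_{k+2}=W_{k-2}R_k+\alpha_k(\rho_k-s).
\]
Thus $R_{k+2}$ is a convex combination of $R_k$ and $\rho_k-s$. If $R_k\ge\rho_k-s$, then $R_k\ge R_{k+2}\ge\rho_k-s$. Since the $\rho_k$ are nonincreasing, induction reduces the claim to $R_{\pi+2}\ge\rho_{\pi+2}-s$. By \eqref{eq:beta}, this is
\begin{equation}\label{eq:base}
\beta_\pi+\alpha_\pi(\rho_\pi-\rho_{\pi+2})\ge0 .
\end{equation}
It holds whenever $\beta_\pi\ge0$, and so in case (A) and for $K=m$.

We are left with case (B), $K=m-1$ and $m\ge5$. Since $G_{m+1}$ increases on $[z_m,1]$ and $c<0$, (G3) gives
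\begin{equation}\label{eq:ebound}
e\le\frac{w}{n-1}\cdot\frac{6}{(n+4)s}.
\end{equation}
We use the explicit formulas
\[
\tG_2(s)=\frac{(n+2)s^2-1}{n+1},\qquad \tG_3(s)=\frac{(n+4)s^3-3s}{n+1}.
\]

Let $\pi=0$. Then $\beta_0=-e$, $\alpha_0=nw/(n-1)$ and $\rho_0=(n+2)s/n$. Moreover
\[
\rho_2=\frac{n+6}{n+4}\left(s-\frac{2sw}{(n+2)s^2-1}\right)\le\frac{n+6}{n+4}\left(s-\frac{2w}{(n+2)s}\right).
\]
Since $2n(n+6)\ge8(n+2)$, it follows that
\[
\rho_0-\rho_2\ge\frac{8s^2+8w}{n(n+4)s}=\frac{8}{n(n+4)s}\ge\frac{e}{\alpha_0}.
\]
This is \eqref{eq:base}.

Let $\pi=1$. Then $\beta_1=w/(n-1)-e$. By (G2),
\[
\frac{\rho_3}{\rho_1}\le\frac{(n+8)(n+2)}{(n+6)(n+4)},\qquad\text{so}\qquad
\alpha_1(\rho_1-\rho_3)\ge\frac{8\alpha_2}{(n+4)(n+6)}=\frac{w}{n-1}\cdot\frac{8\tG_2(s)}{n+6}.
\]
In view of \eqref{eq:ebound}, it suffices to show that
\begin{equation}\label{eq:last}
s\left(1+\frac{8\tG_2(s)}{n+6}\right)\ge\frac{6}{n+4}.
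\end{equation}
The polynomial $\tG_5(t)/t$ is a positive multiple of $(n+6)(n+8)t^4-10(n+6)t^2+15$, which is nonpositive at $t^2=15/(2n+16)$. Hence $s^2>z_5^2\ge15/(2n+16)$. For $n\ge4$ this already gives $s\ge6/(n+4)$. For $n\in\{2,3\}$ it gives $s>4/5$ and $\tG_2(s)>1/2$, so the left side of \eqref{eq:last} exceeds $1$.
\end{pf}

The second lemma controls the failure of the $F_k$ to be positive semidefinite. Write $\|X\|_1$ for the sum of the singular values of a square matrix $X$, and put $\Phi(X)=\|X\|_1-\tr X\ge0$.

\begin{lemma}\label{lem:phi}
Let $P$ be an orthogonal projection, let $\alpha>0$, and let $Y=PY$ have operator norm at most $W$. Then
\[
\Phi(Y+\alpha P)\le\frac{W}{W+\alpha}\,\Phi(Y).
\]
\end{lemma}

\begin{pf}
Take a singular value decomposition $Y=\sum_i\sigma_iy_iv_i'$, allowing $\sigma_i=0$, in which the $y_i$ form an orthonormal basis of the range of $P$. Put $\gamma_i=\ip{y_i}{v_i}$, so that $\Phi(Y)=\sum_i\sigma_i(1-\gamma_i)$. We have $Y+\alpha P=\sum_iy_i(\sigma_iv_i+\alpha y_i)'$ and
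\[
|\sigma_iv_i+\alpha y_i|=\sqrt{(\sigma_i+\alpha)^2-2\alpha\sigma_i(1-\gamma_i)}\le\sigma_i+\alpha-\frac{\alpha\sigma_i(1-\gamma_i)}{\sigma_i+\alpha}.
\]
Apply the triangle inequality for $\|\cdot\|_1$ and subtract the trace $\sum_i(\sigma_i\gamma_i+\alpha)$. This gives
\[
\Phi(Y+\alpha P)\le\sum_i\frac{\sigma_i}{\sigma_i+\alpha}\,\sigma_i(1-\gamma_i),
\]
and the claim follows from $\sigma_i\le W$.
\end{pf}

Below, $\|\cdot\|$ denotes the Frobenius norm.

\begin{proposition}\label{prop:trace}
Let $P_0,\dots,P_m$ be arbitrary orthogonal projections of a Euclidean space, of ranks $d_0,\dots,d_m$. Define $F_k$ by \eqref{eq:F}, and put
\[
J=2\sum_{k=1}^m\alpha_k\tr F_{k-1}-s\big(\|F_m\|^2+\|F_{m-1}\|^2\big),\qquad E_k=\|(I-P_k)F_{k-2}\|^2 .
\]
Then
\begin{equation}\label{eq:J}
J\ \ge\ \sum_{k=0}^m\kappa_kd_k+s\sum_{k=0}^mE_k .
\end{equation}
Moreover,
\begin{equation}\label{eq:total}
\sum_{k=0}^m\kappa_kN_k=eT,\qquad\text{where}\quad T=\sum_{k<m,\ k\equiv m-1}\alpha_kN_k=N_{m-1}\big(\tG_{m-1}(s)-c\big).
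\end{equation}
\end{proposition}

\begin{pf}
Put $t_k=\tr F_k$ and $\delta_k=\tr((I-P_k)F_{k-2})$. By \eqref{eq:F},
\[
t_k-t_{k-2}=\alpha_kd_k-\delta_k,\qquad \|F_k\|^2-\|F_{k-2}\|^2=2\alpha_kt_k-\alpha_k^2d_k-E_k .
\]
Sum the second identity over $k$, use \eqref{eq:beta}, and sum by parts:
\begin{align}
J&=\sum_k\big(s\alpha_k^2d_k-2(\beta_k-\beta_{k+2})t_k+sE_k\big)\nonumber\\
&=\sum_k\kappa_kd_k+2\sum_k\beta_k\delta_k+s\sum_kE_k .\label{eq:Jexact}
\end{align}

We must show that $\sum_k\beta_k\delta_k\ge0$, although individual $\delta_k$ may be negative. Write $\Phi_k=\Phi(F_k)$. We have $\delta_0=\delta_1=0$ and $\Phi_0=\Phi_1=0$. For $k\ge2$, the matrix $Y=P_kF_{k-2}$ has operator norm at most $W_{k-2}$. Also $\Phi(Y)\le\Phi_{k-2}+\delta_k$, because $\|Y\|_1\le\|F_{k-2}\|_1$. Lemma~\ref{lem:phi} therefore gives
\[
W_{k-2}\,\delta_k\ \ge\ W_k\Phi_k-W_{k-2}\Phi_{k-2}.
\]
Multiply by $R_k\ge0$ and sum over the indices $k=\pi+2,\pi+4,\dots,K$ of one parity. By Lemma~\ref{lem:mono},
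\[
\sum_k\beta_k\delta_k\ \ge\ R_KW_K\Phi_K+\sum_{k\le K-2}(R_k-R_{k+2})W_k\Phi_k\ \ge\ 0 .
\]
Adding the two parities proves \eqref{eq:J}.

To prove \eqref{eq:total}, let $P_k$ be the projection onto the first $N_k$ coordinates of $\R^{N_m}$. Then all $\delta_k$ and $E_k$ vanish, so $J=\sum_k\kappa_kN_k$ by \eqref{eq:Jexact}. On the other hand, $F_k=\sum_{j\le k,\,j\equiv k}\alpha_jP_j$. Hence $\|F_m\|^2+\|F_{m-1}\|^2=\sum_jh_ja_j^2$, and
\[
\sum_k\alpha_kt_{k-1}=\sum_j\alpha_jN_ja_{j+1}=\sum_j(N_j-N_{j-1})a_ja_{j+1}.
\]
Using \eqref{eq:cond}, we get
\[
J=\sum_{j=0}^mh_ja_j\,(p_ja_{j+1}+q_ja_{j-1}-sa_j).
\]
By \eqref{eq:rec}, the last factor equals $0$ for $j\equiv m$, and equals $sc-c/s=e$ for $j\equiv m-1$. Finally, $\sum_{j\equiv m-1}h_ja_j$ equals the first expression for $T$ by summation by parts, and the second by (G1).
\end{pf}

For the projections of Section~\ref{ssec:test}, we have
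\begin{equation}\label{eq:Jsum}
J=\sum_{x\in S}\Big(2u_x-s\big(|f_x|^2+|g_x|^2\big)\Big).
\end{equation}
The terms with $\mu_x=0$ vanish.

\section{Choice of the Measure}\label{sec:measure}

\subsection{From Averages to Individual Points}

Proposition~\ref{prop:trace} will provide one good point for every measure. We want one measure for which every point is good. The ranks of the $P_k$ may drop on the boundary of the simplex $\Delta$ of probability vectors, so continuity needs to be checked.

\begin{lemma}\label{lem:cont}
Let $C(\mu)$ be a fixed product of the projections $P_k(\mu)$. Then $\mu\mapsto C(\mu)\mathbf 1_x$ is continuous at every $\mu\in\Delta$ with $\mu_x>0$.
\end{lemma}

\begin{pf}
Let $\mu^i\to\mu$, and let $Z$ be the support of $\mu$. The range of $P_k(\mu)$ consists of vectors supported on $Z$, and projections have norm at most $1$. So it suffices to prove that $P_k(\mu^i)v\to P_k(\mu)v$ for $v$ supported on $Z$.

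Write $v=v^1+v^2$, with $v^1\in V_k(\mu)$ and $v^2\perp V_k(\mu)$. Both are supported on $Z$. The vector $v^1=(\sqrt{\mu_y}\,g(y))_y$ is the limit of $(\sqrt{\mu^i_y}\,g(y))_y\in V_k(\mu^i)$. The vector $v^2$ is the limit of the vectors with entries $v^2_y\sqrt{\mu_y/\mu^i_y}$ on $Z$ and $0$ elsewhere, and these are orthogonal to $V_k(\mu^i)$. The claim follows.
\end{pf}

The next lemma is a form of the Knaster--Kuratowski--Mazurkiewicz theorem \cite{KKM}.

\begin{lemma}\label{lem:kkm}
For $x\in S$, let $\psi_x:\Delta\to\R$ be bounded, and continuous wherever $\mu_x>0$. Suppose that the support of every $\mu\in\Delta$ contains a point $x$ with $\psi_x(\mu)>0$. Then some $\mu\in\Delta$ satisfies $\mu_x>0$ and $\psi_x(\mu)>0$ for all $x\in S$.
\end{lemma}

\begin{pf}
The vector $(\mu_x\max\{\psi_x(\mu),0\})_{x\in S}$ is continuous in $\mu$ and never zero. After normalization, it defines a continuous map $\Delta\to\Delta$ that sends each face into itself. Such a map is onto, by the no-retraction theorem. Take a preimage of the barycentre.
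\end{pf}

\subsection{A John Theorem of Every Order}

Measures with small support are handled by a standard consequence of Macaulay's theory of Hilbert functions \cite{Mac}.

\begin{lemma}\label{lem:mac}
For every $\mu\in\Delta$, the ratio $\dim V_k(\mu)/N_k$ is nonincreasing in $k$.
\end{lemma}

\begin{pf}
Fix a monomial order. Let $B_k$ be the set of exponents of degree $k$ that are not leading exponents of forms vanishing on the support of $\mu$. Then $|B_k|=\dim V_k(\mu)$. Lowering a positive entry of an element of $B_{k+1}$ by one gives an element of $B_k$. Hence
\[
(k+1)|B_{k+1}|=\sum_{\nu\in B_{k+1}}\sum_i\nu_i\le\sum_{\nu\in B_k}\sum_i(\nu_i+1)=(k+n)|B_k| .
\]
Since $(k+1)N_{k+1}=(k+n)N_k$, the claim follows.
\end{pf}

Recall that $\xi_{n,r}$ is the largest zero of $G_{r+2}$. For example, $\xi_{n,0}^2=1/n$ and $\xi_{n,1}^2=3/(n+2)$.

\begin{theorem}\label{thm:john}
Let $S\subset\R^n$ be finite and nonempty, let $r\ge0$, and let $0<\eta<\xi_{n,r}$. There is a probability measure $\mu$ with support $S$ such that every $Q\succeq0$ satisfying \eqref{eq:relax} also satisfies $x'Qx\le\eta^{-2}$ for all $x\in S$.
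\end{theorem}

\begin{pf}
We use case (A) with $m=r+1$. Thus $s=\xi_{n,r}$ and $e=0$. We have $\kappa_0>0>\kappa_m$, and
\[
\kappa_k=\alpha_k^2\,(s-2q_k/\rho_{k-1})\qquad(1\le k\le m-1).
\]
Since $q_k/\rho_{k-1}$ is nondecreasing, there is an index $k_0$ with $\kappa_k\ge0$ for $k\le k_0$ and $\kappa_k\le0$ for $k>k_0$. Take any $\mu\in\Delta$ and put $d_k=\dim V_k(\mu)$. Lemma~\ref{lem:mac} and \eqref{eq:total} give
\[
\sum_k\kappa_kd_k\ \ge\ \frac{d_{k_0}}{N_{k_0}}\sum_k\kappa_kN_k=0 .
\]
By \eqref{eq:J}, $J\ge s\sum_kE_k\ge0$.

Put $\psi_x=2u_x-\eta(|f_x|^2+|g_x|^2)$. By \eqref{eq:Jsum},
\[
\sum_x\psi_x=J+(s-\eta)\big(\|F_m\|^2+\|F_{m-1}\|^2\big).
\]
This sum is positive. Otherwise $F_m=F_{m-1}=0$ and all $E_k$ vanish. But if all $E_k$ vanish, then $F_k=\sum_{j\le k,\,j\equiv k}\alpha_jP_j$, which is nonzero for even $k$. So the support of $\mu$ contains a point with $\psi_x>0$. By Lemmas~\ref{lem:cont} and~\ref{lem:kkm}, we can now fix a measure $\mu$ of full support with $\psi_x>0$ for all $x$. In particular, $u_x>0$.

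Let $Q\succeq0$ satisfy \eqref{eq:relax}, and let $x\in S$ have $x'Qx>0$. The linear form $\ell(y)=x'Qy/\sqrt{x'Qx}$ satisfies $\ell(y)^2\le y'Qy$. Since $g_x\in V_r(\mu)$, \eqref{eq:relax} gives $|D_\ell g_x|\le|g_x|$. By Lemma~\ref{lem:pair},
\[
\sqrt{x'Qx}\;u_x=\ip{f_x}{D_\ell g_x}\le\tfrac12\big(|f_x|^2+|g_x|^2\big)<u_x/\eta .
\]
Divide by $u_x$.
\end{pf}

\begin{remark}\rm
The constant $\xi_{n,r}$ is the one obtained on the sphere by testing the uniform measure with zonal polynomials. For $r=0$ it is John's constant and is best possible. For $r\ge1$ we do not claim that it is the best constant achievable by reweighting.
\end{remark}

\subsection{Levenshtein's Bound for Matrices of Given Rank}

\begin{theorem}\label{thm:lev}
Let $n\ge2$ and $0\le s<1$. Let $A$ be a real $N\times N$ matrix of rank at most $n$, with $A_{ii}=1$ for all $i$ and $|A_{ij}|\le s$ for $i\ne j$. Then
\[
N\le L(n,s).
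\]
In particular, if $s\le z_m$, then $N\le\binom{n+m-1}{m}$.
\end{theorem}

\begin{pf}
Factor $A_{ij}=\ell_i(x_j)$, with $x_j\in\R^n$ and linear forms $\ell_i$. Perturb the points slightly, rescale the forms, and increase $s$ slightly so that \eqref{eq:sep} still holds. Since $L(n,\cdot)$ is right continuous, we may thus assume that $z_m<s<z_{m+1}$ for some $m\ge1$, and that $S=\{x_1,\dots,x_N\}$ is generic. By generic we mean that every $\mu\in\Delta$, with support $Z$, satisfies
\[
d_k:=\dim V_k(\mu)=\min\{|Z|,N_k\}\qquad(0\le k\le m).
\]
We use case (B) and write $L=L(n,s)$. By \eqref{eq:L} and \eqref{eq:total}, $T=|c|L$.

In the rest of the proof, $j$ runs over the indices $0\le j<m$ with $j\equiv m-1$. Put $C_j=P_{m-1}P_{m-3}\cdots P_j$, so that $F_{m-1}=\sum_j\alpha_jC_j$. Define the leverage of $x$ by
\[
\lambda_x=\sum_j\alpha_j\Big(|P_j\mathbf 1_x|^2+\tfrac12|C_j'\mathbf 1_x|^2-\tfrac12|C_j\mathbf 1_x|^2\Big).
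\]
It vanishes outside $Z$. Since $C_j=C_jP_j$ is a contraction, we have $|C_j\mathbf 1_x|\le|P_j\mathbf 1_x|$ and
\[
|(C_j)_{xx}|=|\ip{C_j'\mathbf 1_x}{P_j\mathbf 1_x}|\le\tfrac12|C_j'\mathbf 1_x|^2+\tfrac12|P_j\mathbf 1_x|^2 .
\]
Together with $\|C_j'\|=\|C_j\|$, this gives
\begin{equation}\label{eq:lambda}
|(F_{m-1})_{xx}|\le\lambda_x,\qquad \sum_x\lambda_x=\sum_j\alpha_jd_j\le T .
\end{equation}

We claim that, for every $\mu\in\Delta$, some $x\in Z$ has $\lambda_x\ge|c|$.

Suppose first that $|Z|\le L$. Since also $N_j\le L$, we have $d_j\ge|Z|N_j/L$. Therefore $\sum_x\lambda_x\ge|Z|T/L=|Z|\,|c|$, and the claim follows.

Suppose now that $|Z|>L$. Then $d_k=N_k$ for $k<m$, and $d_m\le N_m$. Since $\kappa_m<0$, Proposition~\ref{prop:trace} gives
\[
J\ge eT=\frac ws\,|c|\,T .
\]
For an upper bound on $J$, let $x=x_i$ and $\ell=\ell_i$. By Lemma~\ref{lem:pair} and \eqref{eq:sep},
\[
2u_x-s|f_x|^2=2\ip{f_x}{D_\ell g_x}-s|f_x|^2\le\frac1s|D_\ell g_x|^2\le s|g_x|^2+\frac ws\,(F_{m-1})_{xx}^2 .
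\]
Sum over $x$, and use \eqref{eq:Jsum} and \eqref{eq:lambda}:
\[
J\le\frac ws\sum_x\lambda_x^2\le\frac ws\,T\max_x\lambda_x .
\]
Comparing the two bounds on $J$ proves the claim.

Let $\varepsilon>0$. By Lemmas~\ref{lem:cont} and~\ref{lem:kkm}, applied to $\psi_x=\lambda_x-|c|+\varepsilon$, there is a measure with $\lambda_x>|c|-\varepsilon$ at all $N$ points. Then \eqref{eq:lambda} gives $N(|c|-\varepsilon)\le T=|c|L$. Letting $\varepsilon\to0$ proves $N\le L$. For the last assertion, replace $s$ by $z_m$ and use \eqref{eq:Lz}.
\end{pf}

\begin{remark}\rm
The symmetric range $[-s,s]$ matters: the bounds for general spherical codes, with inner products in $[-1,s]$, do not extend in this way. There are exponentially many unit vectors in $\R^{n-1}$ with pairwise inner products in $[0,1/2]$. For these, the matrix $(2\ip{x_i}{x_j}-1)$ has rank at most $n$, unit diagonal, and off-diagonal entries in $[-1,0]$. A Gram matrix with these properties has at most $2n$ rows.
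\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Covering Ellipsoids}

Theorem~\ref{thm:john} also applies to ellipsoids with a free centre, as in \cite{LM}. For a polynomial $\theta$, the localizing constraint $M_r(\theta\mu)\succeq0$ means that $\int\theta g^2\,d\mu\ge0$ for all polynomials $g$ of degree at most $r$.

\begin{corollary}
Let $S\subset\R^n$ be finite and affinely spanning, let $r\ge0$, and let $0<\eta<\xi_{n+1,r}$. There is a probability measure $\mu$ on $S$ with the following property. If $\theta(x)=1-|Bx-b|^2$, with $B$ invertible, and $M_r(\theta\mu)\succeq0$, then the ellipsoid $\{\theta\ge0\}$ covers $S$ after dilation by $1/\eta$ about its centre. In particular, the infimum of the volume over these ellipsoids is at least $\eta^n$ times the minimum covering volume.
\end{corollary}

\begin{pf}
Apply Theorem~\ref{thm:john} to $\{1\}\times S\subset\R^{n+1}$ and to the positive semidefinite form $|Bx-x_0b|^2$.
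\end{pf}

The factor $1/\eta$ depends neither on the number of points nor on their position.

\subsection{Sharp Cases}

Every Euclidean system of lines attaining Levenshtein's bound also attains the bound of Theorem~\ref{thm:lev}. The table lists such systems; see \cite{Lev} for the constructions. In each row, $L(n,s)$ is therefore the exact maximum size of a system \eqref{eq:sep}.

\begin{center}
\begin{tabular}{cccl}
\hline
$n$ & $s$ & $L(n,s)$ & attained by\\
\hline
$2$ & $\cos(\pi/k)$ & $k$ & the regular $2k$-gon\\
$6,\ 7,\ 8$ & $1/2$ & $36,\ 63,\ 120$ & the roots of $E_6$, $E_7$, $E_8$\\
$23$ & $1/3$ & $2300$ & the tight $7$-design\\
$24$ & $1/2$ & $98280$ & the minimal vectors of the Leech lattice\\
$4^k$ & $2^{-k}$ & $n(n+2)/2$ & the Kerdock line systems\\
\hline
\end{tabular}
\end{center}

The case $s=1/2$ has a reading in terms of approximate rank. If a matrix is entrywise within $1/3$ of the $N\times N$ identity, then dividing each row by its diagonal entry gives a matrix as in Theorem~\ref{thm:lev} with $s=1/2$. Conversely, $2/3$ times such a matrix is within $1/3$ of the identity. So the identity has an approximation of this kind of rank at most $8$ exactly when $N\le120$, and of rank at most $24$ exactly when $N\le98280$.

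\subsection{Small Subsets of a Dataset}

Theorem~\ref{thm:lev} limits the number of indispensable points. We now deduce that a subset of nearly that size represents the whole dataset. The passage from independent sets to fractional covers follows the idea of \cite{HLNT}.

\begin{theorem}\label{thm:core}
There is an absolute constant $C$ with the following property. Let $S\subset\R^n$ be compact, let $0<s<1$, and put $L=L(n,s)$. Then some $Z\subset S$ with $|Z|\le CnL\log(2L)$ satisfies
\[
s\cdot\conv(S\cup-S)\subset\conv(Z\cup-Z).
\]
\end{theorem}

\begin{pf}
By approximation and compactness, we may assume that $S$ is finite and contains a nonzero point. Consider the linear forms $\ell$ with $\max_S|\ell|=1$. They define finitely many distinct sets $U=\{x\in S:|\ell(x)|>s\}$. It suffices to find a small set $Z$ meeting all of them.

List these sets as $U_i$. For each, choose a defining form $\ell_i$ and a point $x_i\in S$ with $\ell_i(x_i)=1$. Join distinct indices $i$ and $j$ if $x_j\in U_i$ or $x_i\in U_j$. By Theorem~\ref{thm:lev}, every independent set of this graph has at most $L$ elements.

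Let $\nu$ be a probability vector on the indices. By the Motzkin--Straus theorem \cite{MS}, the sum of $\nu_i\nu_j$ over ordered pairs that are equal or adjacent is at least $1/L$. Hence
\[
\sum_{i,j:\ x_j\in U_i}\nu_i\nu_j\ge\frac1{2L},
\]
and some $x_j$ lies in sets $U_i$ of total weight at least $1/(2L)$. By the minimax theorem, there is a probability measure on $S$ giving every $U_i$ mass at least $1/(2L)$.

Each $U_i$ is cut out by a union of two halfspaces, so the family has VC dimension $O(n)$. A family of VC dimension $v$ has an $\varepsilon$-net of size $O(v\varepsilon^{-1}\log(1/\varepsilon))$ for every probability measure and every $\varepsilon\le1/2$ \cite{BEHW}. Taking $\varepsilon=1/(2L)$ gives $Z$.
\end{pf}

If $n\to\infty$ and $m/n\to\rho>0$, then $z_m\to2\sqrt{\rho(1+\rho)}/(1+2\rho)$; see \cite{KL}. Apply Theorems~\ref{thm:lev} and~\ref{thm:core} at the smallest $z_m\ge s$, and use \eqref{eq:Lz} and Stirling's formula. This gives the following.

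\begin{corollary}
Fix $0<s<1$, and put
\[
\rho=\frac12\left(\frac1{\sqrt{1-s^2}}-1\right),\qquad H(s)=(1+\rho)\log_2(1+\rho)-\rho\log_2\rho .
\]
As $n\to\infty$, every system \eqref{eq:sep} in $\R^n$ has at most $2^{(H(s)+o(1))n}$ points. For every origin-symmetric convex body $K\subset\R^n$, there is a symmetric polytope $P$ with $sK\subset P\subset K$ and at most $2^{(H(s)+o(1))n}$ vertices. The error terms depend only on $n$ and $s$.
\end{corollary}

The function $H$ is the exponent of the Kabatiansky--Levenshtein linear programming bound, before their Euclidean refinement for small angles. At $s=1/2$ it equals $0.4014\ldots$

\end{document}
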